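\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\m{\mathrm{m}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Sharp Knot Thresholds for Gaussian Approximation of Functional Covariance Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}
Cai, Li and Hu (2026) coupled the tensor-product B-spline estimator of a functional covariance with a Gaussian process, and deduced an approximation for the law of its maximal standardized error. With $n$ subjects, about $N$ measurements per subject and $J\ge N$ knots, their theorem needs at least $J^6\ll nN^2$. It also needs a covariance with more than two derivatives. We determine how many knots each of the two conclusions tolerates, and find that the thresholds differ. When all moments are finite, the approximation of the maximal error holds up to $J^2\approx nN^2$, beyond which the estimator is not unique. The coupling exists up to $J^2\approx nN$ and is impossible beyond that point. Under finitely many moments we give a knot condition with an unimprovable exponent. These results lower the required smoothness by two derivatives in every sampling regime. We also prove that the confidence region built from an estimated mean and the subject-cluster sandwich has asymptotically exact coverage in the enlarged range.

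\textbf{Keywords:} covariance function; functional data; Gaussian coupling; phase transition; simultaneous confidence region; Stein's method.

\section{Introduction}

The covariance function is the basic description of dependence within a random curve. When curves are recorded with noise at a few random times, it is estimated by smoothing products of pairs of measurements (Yao et al., 2005). The accuracy of this procedure depends on both the number $n$ of subjects and the number $N$ of measurements per subject. Li and Hsing (2010) and Zhang and Wang (2016) obtained convergence rates from sparse to dense designs, and Yan and Yao (2026) studied minimax optimality.

A simultaneous confidence region (SCR) requires the distribution of the maximal error as well. For mean functions, theories covering all sampling frequencies are due to Cai and Hu (2024) and Lou and Wu (n.d.). For covariances, Cao et al.\ (2016) and Berger and Holzmann (2024) treated dense designs. The closest work to ours is Cai, Li and Hu (2026), abbreviated CLH. Their Theorem 2.1 concerns a tensor-product spline estimator with $J$ knots, at any sampling frequency. It states that the whole standardized error process can be coupled with a Gaussian process, and hence that the two suprema are close in law.

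The knot condition in that theorem is restrictive. Suppose the observations have $2r$ moments and the covariance has H\"older smoothness $q$. The condition is compatible with negligible bias only if $q>2+2/(r-2)$. This excludes, for example, the Ornstein--Uhlenbeck process, for which $q=1$.

We find the range of validity of each conclusion. Table~\ref{tab} gives the result when all moments are finite. For general $r$, the smoothness needed for the supremum becomes $q>2/(r-2)$. If also $q>1/2$, the coupling holds at the usual knot choice for every sampling frequency. If $q<1/2$, there are designs in which the SCR is valid although no coupling exists.

\begin{table}[ht]
\centering
\caption{Admissible knots when all moments are finite and $N,J$ grow at most polynomially. In this table, $\ll$ means smaller by a power of $n$. The last two columns cannot be improved by any power of $n$.}
\label{tab}
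\begin{tabular}{llll}
\toprule
Design & CLH, both conclusions & Law of the supremum & Process coupling\\
\midrule
$N$ bounded & $J\ll n^{1/6}$ & $J\ll n^{1/2}$ & $J\ll n^{1/2}$\\
$N\lesssim J$ & $J^6\ll nN^2$ & $J^2\ll nN^2$ & $J^2\ll nN$\\
$J\ll N$ & $J\ll n^{1/4}$ & no further restriction & no further restriction\\
\bottomrule
\end{tabular}
\end{table}

Two difficulties arise. First, the products from one subject are dependent and may have heavy tails. We bound the largest coordinate of a subject's score through $J$ local sums of single measurements, and this bound has the right order. The supremum is then handled by the central limit theorem of Chernozhukov et al.\ (2017). The idea of approximating a supremum without coupling the whole process comes from Chernozhukov et al.\ (2014).

Second, the coupling must hold in dimension $J^2$, which may be much larger than the number of independent subjects. Couplings of Yurinskii type, the usual tool for series estimators (Belloni et al., 2015; Cattaneo et al., 2020), replace one independent summand at a time; see Cattaneo et al.\ (2026) for higher-order versions. We instead condition on the trajectories and delete one measurement at a time. The argument combines the Stein couplings of Chen and R\"ollin (2010) with the Hermite expansion and hypercontractivity used for Wasserstein bounds by Bonis (2020) and Fang and Koike (2023). Ruan (2026) uses related tools for coordinatewise bounds on independent sums. The matching impossibility result is a counting argument.

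Section~\ref{sec:main} states the approximations and their converses, Section~\ref{sec:impl} treats the SCR, and Section~\ref{sec:concl} lists what remains open. The appendices contain the technical lemmas and all proofs.

\section{Statistical framework and inference}\label{sec:main}

We use the model of CLH,
\begin{equation}\label{model}
Y_{ij}=m(X_{ij})+\xi_i(X_{ij})+\sigma(X_{ij})\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N_i .
\end{equation}
The $\xi_i$ are i.i.d.\ copies of a centered, jointly measurable process $\xi$ on $[0,1]$ with covariance $G$. The $X_{ij}$ are i.i.d.\ with density $f$, and the $\epsilon_{ij}$ are i.i.d.\ with mean zero and variance one. The three families are independent, and their laws do not depend on $n$. The counts $N_i\ge2$ are deterministic and may depend on $n$. Define $N$ by $N^2=n^{-1}\sum_iN_i(N_i-1)$. As in CLH, we assume $\max_iN_i\le CN$.

\paragraph{Notation}
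The symbols $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ denote vector norms and the induced matrix norms. For a function, $\|\cdot\|_\infty$ is the supremum norm. For a random variable, $\|X\|_{L^t}=(\E|X|^t)^{1/t}$. For $q>0$, the class $\mathcal H^q$ consists of functions whose derivatives up to order $\lceil q\rceil-1$ are bounded, those of the highest order being H\"older with exponent $q-\lceil q\rceil+1$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. We write $a_n\ll b_n$ for $a_n=o(b_n)$, $a_n\lesssim b_n$ for $a_n\le Cb_n$, and $a_n\asymp b_n$ for $a_n\lesssim b_n\lesssim a_n$.

\subsection{B-spline covariance estimator}

First suppose that $m$ is known, and set $U_{ij}=Y_{ij}-m(X_{ij})$. Let $\bm B(x)=(B_1(x),\dots,B_D(x))^\top$ be the B-spline basis of fixed order $p$ with $J\ge1$ interior knots, so that $D=J+p$. All knot spacings lie between $c/J$ and $C/J$. Put $\bm B(x,x')=\bm B(x)\otimes\bm B(x')$ and $\bm B_{ijk}=\bm B(X_{ij},X_{ik})$. The estimator is $\widetilde G(x,x')=\bm B^\top(x,x')\widetilde{\bm\theta}$, where $\widetilde{\bm\theta}$ is any minimizer of
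\[
\bm t\mapsto\sum_{i=1}^n\sum_{j\ne k}(U_{ij}U_{ik}-\bm B_{ijk}^\top\bm t)^2 .
\]
Define
\[
\mathbf Q=\E\bm B_{112}\bm B_{112}^\top,\qquad
\widehat{\mathbf Q}=\frac1{nN^2}\sum_i\sum_{j\ne k}\bm B_{ijk}\bm B_{ijk}^\top,\qquad
\bm\theta=\mathbf Q^{-1}\E(\bm B_{112}U_{11}U_{12}).
\]
With $R_{ijk}=U_{ij}U_{ik}-\bm B_{ijk}^\top\bm\theta$, let
\[
\mathbf\Sigma=\frac1{nN^4}\mathbf Q^{-1}\Cov\Big(\sum_i\sum_{j\ne k}\bm B_{ijk}R_{ijk}\Big)\mathbf Q^{-1},\qquad
v_n(x,x')=\|\mathbf\Sigma^{1/2}\bm B(x,x')\|_2 .
\]
This is the matrix $\mathbf\Sigma_1+\mathbf\Sigma_2+\mathbf\Sigma_3$ of CLH. For $\bm G_n\sim \mathcal N(\bm0,\mathbf I_{D^2})$, the standardized error and its Gaussian counterpart are
\[
\mathcal T_n(x,x')=\frac{\sqrt n\{\widetilde G(x,x')-G(x,x')\}}{v_n(x,x')},\qquad
\mathcal Z_n^*(x,x')=\frac{\bm B^\top(x,x')\mathbf\Sigma^{1/2}\bm G_n}{v_n(x,x')} .
\]
With $r$ as in (A4) below, three numbers govern the theory:
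\begin{equation}\label{three}
\rho=1+\frac JN,\qquad
\delta_n=\frac{\rho}{\sqrt n}\Big(\frac{nJ}{\rho}\Big)^{1/r},\qquad
\chi_n=\frac JN\min\Big(1,\frac Jn\Big).
\end{equation}
We impose the following conditions.
\begin{itemize}
\item[(A1)] $G\in\mathcal H^q$ for some $0<q\le p$.
\item[(A2)] $\inf_{x,x'}\Var\{\xi(x)\xi(x')\}>0$.
\item[(A3)] $c\le f\le C$ on $[0,1]$.
\item[(A4)] $\sigma$ is bounded, and $\E|\epsilon_{11}|^{2r}+\sup_x\E|\xi(x)|^{2r}<\infty$ for some real $r>2$.
\item[(A5)] $J^{-q}\sqrt{n\log n}\ll\rho$.
\item[(A6)] $\delta_n^2\log^7n\to0$.
\end{itemize}

Conditions (A1)--(A5) are contained in the assumptions of CLH, who write $q^*$ for $q$. We show below that $v_n\asymp\rho$, so (A5) says that the bias is negligible. Condition (A6) replaces their upper bounds on $J$. The number $\delta_n$ bounds the largest contribution of one subject to $\mathcal T_n$. In it, $J/\rho\asymp\min(J,N)$ is the order of the number of knot intervals that a subject visits.

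The first theorem concerns the law of the supremum.

\begin{theorem}\label{thm:sup}
Under (A1)--(A6),
\begin{equation}\label{kolm}
\sup_{t\in\mathbb R}\big|\P(\|\mathcal T_n\|_\infty\le t)-\P(\|\mathcal Z_n^*\|_\infty\le t)\big|\to0 .
\end{equation}
\end{theorem}

The coupling needs one more condition, in which $r$ affects only a logarithm.

\begin{theorem}\label{thm:coup}
Suppose that (A1)--(A6) hold and that $\chi_n\log^\kappa n\to0$, where $\kappa=8+24/(r-2)$. Then an enlarged probability space carries a vector $\bm G_n\sim \mathcal N(\bm0,\mathbf I_{D^2})$ for which
\begin{equation}\label{coup}
\|\mathcal T_n-\mathcal Z_n^*\|_\infty=o_p\{(\log n)^{-1/2}\}.
\end{equation}
\end{theorem}

These two theorems contain Theorem 2.1 of CLH. To see this, put $q_0=2+2/(r-2)$. Both cases of their condition (A7) require $J^{4-4/r}\rho^{2-4/r}n^{-1+2/r}\log^2n\to0$, and hence
\begin{equation}\label{old}
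\rho J^{q_0}\ll\sqrt n .
\end{equation}
Together with (A5), this forces $q>q_0$ and $J\ge n^c$. Since $\rho\le2J$,
\begin{equation}\label{compare}
\delta_n^{r/(r-2)}=\frac{\rho\,(\rho J)^{1/(r-2)}}{\sqrt n}\lesssim\frac{\rho J^{q_0-2}}{\sqrt n}.
\end{equation}
Under \eqref{old}, the right side is $o(J^{-2})$, and $\chi_n\le J^2/n\ll n^{-1/2}$. Thus our conditions hold with a power of $n$ to spare.

Apart from one use of the central limit theorem (I2) in Appendix~\ref{app:lem}, the proofs need only $\delta_n^2\log^3n\to0$. Substituting Theorem 1 of the preprint by Chernozhukov et al.\ (2026) at that step therefore lowers the power $7$ in (A6) to $3$. None of our stated results relies on that preprint.

\subsection{Sharpness and phase transitions}

The exponent in (A6) cannot be improved. Take equal counts with $N\asymp n^{\beta_N}$, and let $J\asymp n^{\beta_J}$, where $\beta_N\ge0$ and $\beta_J>0$. Put $\beta_0=\min(\beta_N,\beta_J)$ and $\beta_+=\beta_J-\beta_0$. Then (A6) is equivalent to $\beta_++(1+\beta_0)/r<1/2$.

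\begin{theorem}\label{thm:low1}
In this setting, let $r>2$ and suppose that $\beta_++(1+\beta_0)/r>1/2$.
\begin{itemize}
\item[(1)] If $\beta_+>1/2$, then $\widehat{\mathbf Q}$ is singular for all large $n$, and $\widetilde G$ is not unique.
\item[(2)] If $\beta_+\le1/2$, take any $0<q\le p$ with
\begin{equation}\label{qrange}
\beta_Jq>1/2-\beta_+,\qquad \beta_0q\le(1+\beta_0)(1-1/r).
\end{equation}
There is a model satisfying (A1)--(A5) for which $\liminf_n\P(\|\mathcal T_n\|_\infty>n^\eta)>0$ for some $\eta>0$. In this model \eqref{kolm} fails.
\end{itemize}
\end{theorem}

Every $q$ slightly larger than $1/(2\beta_J)$ satisfies \eqref{qrange}, so that range is never empty. The next theorem shows that the extra condition in Theorem~\ref{thm:coup} is needed in every model.

\begin{theorem}\label{thm:low2}
Suppose that (A1)--(A6) hold, $N\lesssim J$ and $nN\log n\ll J^2$. There is $c_0>0$ such that
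\[
\P(\|\mathcal T_n-\mathcal Z_n^*\|_\infty>c_0)\to1
\]
for every joint construction of the data and $\bm G_n\sim \mathcal N(\bm0,\mathbf I_{D^2})$.
\end{theorem}

Under (A1)--(A6), the coupling therefore exists when $\chi_n\ll\log^{-\kappa}n$ and does not exist when $\chi_n\gg\log n$. The obstruction is that the data consist of about $nN$ real numbers, whereas $\mathcal Z_n^*$ has variance bounded away from zero in about $J^2/2$ directions.

We now specialize to the knot choice that balances bias and variance up to logarithms.

\begin{corollary}\label{cor}
Suppose that (A1)--(A4) hold with $q>2/(r-2)$. For a fixed $b>1/(2q)$, let
\[
J\asymp\min\{(nN^2)^{1/(2q+2)},\,n^{1/(2q)}\}\log^bn .
\]
\begin{itemize}
\item[(1)] For every sequence $N$, conditions (A5) and (A6) hold, and so does \eqref{kolm}.
\item[(2)] If $q>1/2$, then \eqref{coup} holds for every sequence $N$.
\item[(3)] If $q<1/2$ and $N\asymp n^{1/(2q)}$, then no coupling satisfies \eqref{coup}.
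\end{itemize}
\end{corollary}

The bound $2/(r-2)$ cannot be lowered. If the counts are bounded and $q\le2/(r-2)$, then (A5) with $J\asymp n^{\beta_J}$ forces $\beta_J>1/(2q+2)\ge1/2-1/r$, and Theorem~\ref{thm:low1} applies.

\subsection{Feasible covariance estimator}

Let $\widehat m$ be the least-squares spline fit to all the $Y_{ij}$, with order $p_\m$ and $J_\m\ge1$ quasi-uniform knots. Define $\widehat G=\bm B^\top\widehat{\bm\theta}$ like $\widetilde G$, with $\widehat U_{ij}=Y_{ij}-\widehat m(X_{ij})$ in place of $U_{ij}$. One further condition suffices.
\begin{itemize}
\item[(F)] $m\in\mathcal H^{q_\m}$ for some $0<q_\m\le p_\m$, $J_\m\lesssim J$, and $J_\m^{-2q_\m}\sqrt{n\log n}\ll\rho$.
\end{itemize}
This keeps only the last of the three rate restrictions in condition (F2) of CLH. In particular, it does not require $J^3\rho\ll n$ or $q_\m>1$.

\begin{theorem}\label{thm:feas}
Under (A1)--(A6) and (F),
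\[
\|\sqrt n(\widehat G-\widetilde G)/v_n\|_\infty=o_p\{(\log n)^{-1/2}\}.
\]
Hence, under (F), Theorems~\ref{thm:sup}, \ref{thm:coup} and~\ref{thm:low2} also hold for $\widehat G$.
\end{theorem}

\section{Implementation}\label{sec:impl}

CLH propose to calibrate the SCR with the subject-cluster sandwich
\[
\widehat{\mathbf\Sigma}=\frac1{nN^4}\widehat{\mathbf Q}^{-1}\Big(\sum_i\widehat{\bm S}_i\widehat{\bm S}_i^\top\Big)\widehat{\mathbf Q}^{-1},\qquad
\widehat{\bm S}_i=\sum_{j\ne k}\bm B_{ijk}\{\widehat U_{ij}\widehat U_{ik}-\widehat G(X_{ij},X_{ik})\}.
\]
Put $\widehat v_n(x,x')=\|\widehat{\mathbf\Sigma}^{1/2}\bm B(x,x')\|_2$, and let $\bm G^*$ be a standard Gaussian vector independent of the data. Let $\widehat z_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\bm B^\top\widehat{\mathbf\Sigma}^{1/2}\bm G^*/\widehat v_n\|_\infty$ given the data. This procedure is valid in the whole range of Theorem~\ref{thm:sup}, including the part where no coupling exists.

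\begin{theorem}\label{thm:scr}
Under (A1)--(A6) and (F), for each $\alpha\in(0,1)$,
\[
\P\big\{|\widehat G(x,x')-G(x,x')|\le\widehat z_{1-\alpha}\widehat v_n(x,x')/\sqrt n\ \text{ for all }x,x'\in[0,1]\big\}\to1-\alpha .
\]
The maximal width of the region is $O_p(\rho\sqrt{\log n/n})$.
\end{theorem}

With the knots of Corollary~\ref{cor}, the width is at most of order $n^{-1/2}+(nN^2)^{-q/(2q+2)}$, up to logarithms.

\section{Concluding remarks}\label{sec:concl}

The law of the maximal covariance error is governed by the number of pairs, $nN^2$. The existence of a Gaussian coupling is governed by the number of measurements, $nN$. The two thresholds agree for bounded counts and separate as the counts grow.

Several questions remain. We have not determined the exact logarithmic factors at either threshold. Theorem~\ref{thm:low1} shows that (A6) has the best exponent among conditions on $(n,N,J,r)$, but for diverging counts a covariance smoother than \eqref{qrange} allows might permit a weaker condition. That theorem also concerns the population standardization, and studentization may behave differently under heavy tails. Finally, we have not treated eigenvalues and eigenfunctions, for which the spectral perturbation remainders would need a separate analysis.

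\appendix

\section{Technical lemmas}\label{app:lem}

Put $\mathbf A=J^2\mathbf Q$, $\widehat{\mathbf A}=J^2\widehat{\mathbf Q}$, $G_J=\bm B^\top\bm\theta$, and
\[
\mu=\frac NJ,\qquad \ell=\lceil\log(2nD^2)\rceil,\qquad c_n=\frac{J^2}{\sqrt n\rho N^2}=\frac1{\sqrt n\,\mu(1+\mu)} .
\]
Note that $c_n(1+\mu)^2=\rho/\sqrt n$. Coordinates of $\mathbb R^{D^2}$ are indexed by $u=(a,b)$. For an array $h=(h_{ijk})$, write
\[
\bm S(h)=c_n\sum_i\sum_{j\ne k}\bm B_{ijk}h_{ijk}.
\]
Let $\bm S=\bm S(R)=\sum_i\bm s_i$, where $\bm s_i$ is the contribution of subject $i$. The $\bm s_i$ are independent and centered. The normal equations and the definition of $\mathbf\Sigma$ read
\begin{equation}\label{normal}
\widehat{\mathbf A}\,\frac{\sqrt n(\widetilde{\bm\theta}-\bm\theta)}{\rho}=\bm S,\qquad
\mathbf\Sigma=\rho^2\mathbf A^{-1}\Cov(\bm S)\mathbf A^{-1}.
\end{equation}
Since $J/\rho\ge1/2$ and $\delta_n\ge J^{1/r}n^{-1/2}$, conditions (A5) and (A6) imply
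\begin{equation}\label{small}
J^{-q}\ll\rho/\sqrt n\ll n^{-1/r},\qquad J\to\infty,\qquad \ell\asymp\log n .
\end{equation}

We use the following published results. In (I1) and (I2), the $\bm y_i$ are independent centered vectors in $\mathbb R^d$, with $d\ge3$ and $n\ge4$.
\begin{itemize}
\item[(I1)] (Chernozhukov et al., 2015, Lemma 8.)
\[
\E\Big\|\sum_i\bm y_i\Big\|_\infty\le C\Big(\log d\,\max_u\sum_i\E y_{iu}^2\Big)^{1/2}+C\log d\,\Big\|\max_i\|\bm y_i\|_\infty\Big\|_{L^2}.
\]
\item[(I2)] (Chernozhukov et al., 2017, Proposition 2.1.) Suppose $\|\bm y_i\|_\infty\le t$ and every coordinate of $\sum_i\bm y_i$ has variance in $[1/2,2]$. Then the probabilities of any rectangle under this sum and under the centered Gaussian law with the same covariance differ by at most $C\{t^2\log^7(dn)\}^{1/6}$.
\item[(I3)] (Chernozhukov et al., 2015, Theorems 2 and 3.) Let $\bm Z,\bm Z'$ be centered Gaussian vectors in $\mathbb R^d$, where $\bm Z$ has unit variances. Then $\P(|\|\bm Z\|_\infty-t|\le\eta)\le C\eta\sqrt{\log 2d}$ for all $t$ and all $\eta>0$. If the covariances differ entrywise by at most $\Delta$, the Kolmogorov distance between $\|\bm Z\|_\infty$ and $\|\bm Z'\|_\infty$ is at most $C\Delta^{1/3}\max\{1,\log(2d/\Delta)\}^{2/3}$.
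\item[(I4)] (Boucheron et al., 2013, Chapter 15.) For independent $y_i\ge0$ and integers $t\ge1$,
\[
\Big\|\sum_iy_i\Big\|_{L^t}\le2\sum_i\E y_i+Ct\Big\|\max_iy_i\Big\|_{L^t}.
\]
\item[(I5)] (Janson, 1997, Chapters 3 and 5.) Let $\bm\zeta\sim \mathcal N(\bm0,\mathbf I_d)$ and $\mathcal E(\bm z)=\exp(\bm z^\top\bm\zeta-\|\bm z\|_2^2/2)$. Then $\mathcal E(\bm z)=\sum_{k\ge0}\mathcal I_k(\bm z^{\otimes k})/k!$, where $\mathcal I_k(\mathsf A)$ is the Wick polynomial in $\bm\zeta$ with symmetric coefficient tensor $\mathsf A$. The map $\mathcal I_k$ is linear, $\mathcal I_1(\bm z)=\bm z^\top\bm\zeta$, and $\|\mathcal I_k(\mathsf A)\|_{L^t}\le t^{k/2}\sqrt{k!}\,|\mathsf A|$ for $t\ge2$. Here $|\cdot|$ is the Hilbert--Schmidt norm.
\end{itemize}

We also use standard facts on B-splines (de Boor, 2001). They are nonnegative and sum to one, and at most $p$ of them are nonzero at any point. The support $I_a$ of $B_a$ has length $O(1/J)$. One has $\|\bm B^\top\bm t\|_\infty\asymp\|\bm t\|_\infty$ and $J\int(\bm B^\top\bm t)^2\asymp\|\bm t\|_2^2$, with $J^2$ in place of $J$ for the tensor basis. A univariate function in $\mathcal H^q$ with $q\le p$ is uniformly within $CJ^{-q}$ of a spline.

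Let $\Pi$ be the $L^2(f)$ projection onto the univariate splines. Its kernel with respect to $f(y)\,dy$ is
\[
\mathcal K(x,y)=J\bm B^\top(x)\mathbf V^{-1}\bm B(y),\qquad \mathbf V=J\,\E\bm B(X_{11})\bm B^\top(X_{11}).
\]

\begin{lemma}\label{lem:spl}
Under (A1), (A3) and (A4), $\|\mathbf A\|_\infty+\|\mathbf A^{-1}\|_\infty\le C$ and $\|G_J-G\|_\infty\le CJ^{-q}$. Moreover,
\[
\|\xi(x)-\xi(y)\|_{L^4}\le C|x-y|^c,\qquad \sup_x\|\Pi\xi(x)-\xi(x)\|_{L^4}\le CJ^{-c}.
\]
\end{lemma}

\begin{proof}
The matrix $\mathbf V$ is banded with eigenvalues in $[c,C]$. The entries of its inverse therefore decay geometrically away from the diagonal, uniformly in $J$ (Demko, 1977). So $\|\mathbf V^{-1}\|_\infty\le C$ and $\sup_x\int|\mathcal K(x,y)|f(y)\,dy\le C$. The first claim follows from $\mathbf A=\mathbf V\otimes\mathbf V$. The second follows from $G_J=(\Pi\otimes\Pi)G$, by approximating in one variable at a time.

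By (A1), $\E\{\xi(x)-\xi(y)\}^2\le C|x-y|^{\min(q,1)}$. Interpolation between $L^2$ and $L^{2r}$ gives the third claim, since $2r>4$. Choose $x_a\in I_a$ and put $\xi_J=\sum_a\xi(x_a)B_a$. Then $\sup_x\|\xi_J(x)-\xi(x)\|_{L^4}\le CJ^{-c}$ and $\Pi\xi_J=\xi_J$. Minkowski's integral inequality gives the last claim.
\end{proof}

Let $\nu_{ia}=\#\{j:X_{ij}\in I_a\}$ and $\nu_{iab}=\#\{j:X_{ij}\in I_a\cup I_b\}$. These are binomial with mean $O(\mu)$. By the Chernoff bound, such a variable $\nu$ satisfies $\|\nu\|_{L^t}\le C(\mu+t)$ for all $t\ge1$. Size-biasing once or twice then gives, for each fixed $t\ge1$,
\begin{equation}\label{binom}
\E\nu^t\le C\mu(1+\mu)^{t-1},\qquad \E\{\nu(\nu-1)\}^t\le C\mu^2(1+\mu)^{2t-2}.
\end{equation}
Since $(nD)^{1/\ell}\le e$, the maximum $\nu^*=\max_{i,a}\nu_{ia}$ satisfies
\begin{equation}\label{numax}
\|\nu^*\|_{L^t}\le C(\mu+t)\qquad\text{for all }t\ge\ell .
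\end{equation}

Below, $\E_X$ denotes expectation given all design points. In the next lemma, $V_{ij}$ and $h_{ijk}$ depend only on the variables of subject $i$.

\begin{lemma}\label{lem:env}
Assume (A3). Let $V_{ij}\ge1$ satisfy $\E_XV_{ij}^{2r}\le C$, and put $\bar{\bm s}_i=c_n\sum_{j\ne k}\bm B_{ijk}V_{ij}V_{ik}$. For $2\le t\le r$,
\begin{equation}\label{env}
\max_u\sum_i\E\bar s_{iu}^t\le C(\rho/\sqrt n)^{t-2},\qquad \sum_i\E\|\bar{\bm s}_i\|_\infty^r\le C\delta_n^r .
\end{equation}
Consider at most $e^{C\ell}$ arrays $h$ with $|h_{ijk}|\le CV_{ij}V_{ik}$ and $\E_Xh_{ijk}^2\le\vartheta^2$. Every coordinate of $\bm S(h)$ has variance at most $C\vartheta^2$, and
\begin{equation}\label{maxi}
\E\max_h\|\bm S(h)-\E\bm S(h)\|_\infty\le C(\vartheta\sqrt\ell+\delta_n\ell).
\end{equation}
In particular,
\begin{equation}\label{gram}
\E\|\widehat{\mathbf A}-\mathbf A\|_\infty\le C\rho n^{-1/2}(\sqrt\ell+\delta_n\ell).
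\end{equation}
\end{lemma}

\begin{proof}
Coordinate $(a,b)$ of $\bar{\bm s}_i$ has at most $\nu_{iab}(\nu_{iab}-1)$ nonzero terms. Minkowski's inequality given the design, followed by \eqref{binom}, yields $\E\bar s_{iu}^t\le Cc_n^t\mu^2(1+\mu)^{2t-2}$. This is the first bound in \eqref{env}. The same calculation with $t=2$ bounds the variances of $\bm S(h)$.

Next, $\|\bar{\bm s}_i\|_\infty\le c_n\max_a(\sum_{j:X_{ij}\in I_a}V_{ij})^2$. Hence
\[
\E\|\bar{\bm s}_i\|_\infty^r\le Cc_n^r\sum_a\E\nu_{ia}^{2r}\le Cc_n^rJ\mu(1+\mu)^{2r-1}=CJ\rho^{r-1}n^{-r/2}=C\delta_n^r/n .
\]
Now \eqref{maxi} follows from (I1). Column $u$ of $\widehat{\mathbf A}$ equals $\rho n^{-1/2}\bm S(h)$ with $h_{ijk}=(\bm B_{ijk})_u$. Each row of $\widehat{\mathbf A}-\mathbf A$ has at most $(2p-1)^2$ nonzero entries. This gives \eqref{gram}.
\end{proof}

Unless stated otherwise, we take $V_{ij}=1+|U_{ij}|$. Since $G_J$ is bounded, $|s_{iu}|\le C\bar s_{iu}$.

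\begin{lemma}\label{lem:var}
Assume (A1)--(A4). For every symmetric tensor-product spline $g$,
\begin{equation}\label{varlow}
\Var\Big\{\sum_i\sum_{j\ne k}g(X_{ij},X_{ik})R_{ijk}\Big\}\ge cnN^2\,\E g^2(X_{11},X_{12}).
\end{equation}
If $J\to\infty$, then $c\rho\le v_n(x,x')\le C\rho$ for all $x,x'$ and all large $n$.
\end{lemma}

\begin{proof}
The summands are symmetric in $(j,k)$, and they are centered by the definition of $\bm\theta$. If two of them share exactly the index $j$, their covariance is the variance of a conditional mean given $(\xi_i,X_{ij},\epsilon_{ij})$. If they share no index, it is the variance of a conditional mean given $\xi_i$. Both are nonnegative. Also $\E_XR_{ijk}^2\ge\inf_{x,x'}\Var\{\xi(x)\xi(x')\}$. This proves \eqref{varlow}.

The upper bound on $v_n$ follows from \eqref{normal} and Lemmas~\ref{lem:spl} and~\ref{lem:env}. For the lower bound, take
\[
g(y,y')=\tfrac12\{\mathcal K(x,y)\mathcal K(x',y')+\mathcal K(x',y)\mathcal K(x,y')\}.
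\]
The variance in \eqref{varlow} is then $nN^4v_n^2(x,x')$. The reproducing property gives
\[
2\E g^2=\mathcal K(x,x)\mathcal K(x',x')+\mathcal K^2(x,x')\ge cJ^2 ,
\]
so $v_n\ge cJ/N$. Furthermore, given the trajectories, the sum in \eqref{varlow} has mean
\[
\sum_iN_i(N_i-1)\{\Pi\xi_i(x)\Pi\xi_i(x')-G_J(x,x')\}.
\]
Since $\sum_i\{N_i(N_i-1)\}^2\ge nN^4$, we get $v_n^2(x,x')\ge\Var\{\Pi\xi(x)\Pi\xi(x')\}$. By Lemma~\ref{lem:spl} and (A2), this is at least $c$ for large $J$.
\end{proof}

\begin{lemma}\label{lem:lin}
Assume (A1)--(A6), and put $\bm w(x,x')=\rho\,\mathbf A^{-1}\bm B(x,x')/v_n(x,x')$. Then $\|\bm w(x,x')\|_1\le C$ and $\Var\{\bm w^\top(x,x')\bm S\}=1$. Moreover, $\|\bm S\|_\infty=O_p(\sqrt\ell)$, $\|\widehat{\mathbf A}^{-1}-\mathbf A^{-1}\|_\infty=O_p(n^{-c})$, and
\[
\sup_{x,x'}|\mathcal T_n(x,x')-\bm w^\top(x,x')\bm S|=o_p(\ell^{-1/2}).
\]
Finally, $\mathcal Z_n^*=\bm w^\top\bm Z$, where $\bm Z=\rho^{-1}\mathbf A\mathbf\Sigma^{1/2}\bm G_n\sim \mathcal N\{\bm0,\Cov(\bm S)\}$.
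\end{lemma}

\begin{proof}
The claims on $\bm w$ and $\bm Z$ follow from \eqref{normal}, Lemmas~\ref{lem:spl} and~\ref{lem:var}, and the symmetry of $\mathbf A$. The bound on $\bm S$ is \eqref{maxi}. By \eqref{gram}, \eqref{small} and a Neumann series, $\widehat{\mathbf A}$ is invertible with probability tending to one, and its inverse obeys the stated bound. On that event,
\[
\mathcal T_n-\bm w^\top\bm S=\frac{\rho}{v_n}\bm B^\top(\widehat{\mathbf A}^{-1}-\mathbf A^{-1})\bm S+\frac{\sqrt n(G_J-G)}{v_n}.
\]
The first term is uniformly $O_p(n^{-c}\sqrt\ell)$. The second is uniformly $o(\ell^{-1/2})$ by (A5).
\end{proof}

For random vectors $\bm X,\bm Y$, let $d_W(\bm X,\bm Y)$ be the minimum of $\E\|\bm X-\bm Y\|_\infty$ over all couplings of their laws. The next lemma does not use model \eqref{model}.

\begin{lemma}\label{lem:stein}
Let $\ell\ge\max(2,\log 2d)$ be an integer. Let $\bm H,\bm W,\bm T_{ij},\bm\Delta_{ij}$ be finitely many bounded random vectors in $\mathbb R^d$, with the families $\{(\bm T_{ij},\bm\Delta_{ij})\}_j$ independent over $i$. Suppose that, for every bounded measurable real function $F$,
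\begin{equation}\label{stein}
\E\{\bm WF(\bm H,\bm W)\}=\sum_{i,j}\E\big[\bm T_{ij}\{F(\bm H,\bm W+\bm\Delta_{ij})-F(\bm H,\bm W)\}\big].
\end{equation}
Put $\tau_{iu}=\sum_j|T_{ij,u}|$, $\tau_u=(\sum_i\tau_{iu}^2)^{1/2}$ and $\Delta^*=\max_{i,j}\|\bm\Delta_{ij}\|_2$. Suppose that $0<\gamma\le1/(8\sqrt\ell)$ and that, for all coordinates $u$ and integers $k\ge1$,
\begin{equation}\label{abc}
\|\tau_u\|_{L^{2\ell}}\le1,\qquad \sum_{i,j}\E\Delta_{ij,u}^2\le1,\qquad \|\Delta^*\|_{L^{2\ell k}}\le\gamma\sqrt k .
\end{equation}
If $\bm Z\sim \mathcal N\{\bm0,\Cov(\bm W)\}$ is independent of $\bm H$, then
\[
d_W(\bm H+\bm W,\bm H+\bm Z)\le C(\ell^2\gamma)^{1/3},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Taking $F$ constant, and then linear on the range of the variables, gives $\E\bm W=\bm0$ and $\Cov(\bm W)=\sum_{i,j}\E\bm T_{ij}\bm\Delta_{ij}^\top$. By Kantorovich--Rubinstein duality and mollification, it suffices to bound $|\E g(\bm H+\bm W)-\E g(\bm H+\bm Z)|$ for smooth $g$ with bounded second derivatives and $\|\nabla g\|_1\le1$.

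\emph{Step 1: smoothing and interpolation.} Put
\[
\lambda=(\sqrt\ell\,\gamma)^{1/3}\le\tfrac12,\qquad
\mathbf\Lambda=\mathbf I+\sum_{i,j}\E\bm\Delta_{ij}\bm\Delta_{ij}^\top,\qquad
\bm z_{ij}=\lambda^{-1}\mathbf\Lambda^{-1/2}\bm\Delta_{ij}.
\]
Then
\begin{equation}\label{zbd}
\|\bm z_{ij}\|_2\le\Delta^*/\lambda,\qquad \sum_{i,j}\E\bm z_{ij}\bm z_{ij}^\top\preceq\lambda^{-2}\mathbf I .
\end{equation}
Take $\bm Z$ and $\bm\zeta\sim \mathcal N(\bm0,\mathbf I_d)$ independent of each other and of all other variables. For $0\le t\le1$, define
\[
\bm Y_t=\bm H+t\bm W+\sqrt{1-t^2}\,\bm Z+\lambda\mathbf\Lambda^{1/2}\bm\zeta,\qquad \phi(t)=\E g(\bm Y_t).
\]
The diagonal entries of $\mathbf\Lambda$ are at most $2$, so $\E\|\mathbf\Lambda^{1/2}\bm\zeta\|_\infty\le2\sqrt\ell$. The quantity to be bounded is therefore at most $4\lambda\sqrt\ell+\sup_{0<t<1}|\phi'(t)|$.

We have $\phi'(t)=\E\nabla g(\bm Y_t)^\top\{\bm W-t(1-t^2)^{-1/2}\bm Z\}$. Replacing $\bm W$ by $\bm W+\bm\Delta_{ij}$ in $\bm Y_t$ is the same as shifting $\bm\zeta$ by $t\bm z_{ij}$. This shift has likelihood ratio $\mathcal E(t\bm z_{ij})$. Applying \eqref{stein} given $(\bm Z,\bm\zeta)$, and then integrating over $\bm\zeta$, yields
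\[
\E\nabla g(\bm Y_t)^\top\bm W=\E\Big[\nabla g(\bm Y_t)^\top\sum_{i,j}\bm T_{ij}\{\mathcal E(t\bm z_{ij})-1\}\Big].
\]
Gaussian integration by parts, first in $\bm Z$ and then in $\bm\zeta$, yields
\[
\frac{\E\nabla g(\bm Y_t)^\top\bm Z}{\sqrt{1-t^2}}=\E\,\mathrm{tr}\{\Cov(\bm W)\nabla^2g(\bm Y_t)\}=\E\Big[\nabla g(\bm Y_t)^\top\Big(\sum_{i,j}\E\bm T_{ij}\bm z_{ij}^\top\Big)\bm\zeta\Big].
\]
Put $\mathsf A_{uk}=\sum_{i,j}T_{ij,u}\bm z_{ij}^{\otimes k}$. By (I5), $\phi'(t)=\E\nabla g(\bm Y_t)^\top\bm\Psi$, where
\[
\Psi_u=t\,\mathcal I_1(\mathsf A_{u1}-\E\mathsf A_{u1})+\sum_{k\ge2}\frac{t^k}{k!}\mathcal I_k(\mathsf A_{uk}).
\]
Hence $|\phi'(t)|\le\E\|\bm\Psi\|_\infty\le e\max_u\|\Psi_u\|_{L^\ell}$.

\emph{Step 2: the tensors.} The tensor $\mathsf A_{uk}$ is a sum over $i$ of independent terms with norms at most $\tau_{iu}(\Delta^*/\lambda)^k$. Symmetrization, the Kahane--Khintchine inequality in a Hilbert space, and H\"older's inequality give
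\[
\big\||\mathsf A_{uk}-\E\mathsf A_{uk}|\big\|_{L^\ell}\le2\sqrt\ell\,\|\tau_u(\Delta^*/\lambda)^k\|_{L^\ell}\le2\sqrt\ell\,(\gamma\sqrt k/\lambda)^k .
\]
Now let $k\ge2$, and let $\mathsf B$ be a tensor of order $k$ with $|\mathsf B|=1$. View it as a linear map from $\mathbb R^d$ to the tensors of order $k-1$. Then $|\langle\mathsf B,\bm z^{\otimes k}\rangle|\le|\mathsf B\bm z|\,\|\bm z\|_2^{k-1}$, and $\sum_{i,j}\E|\mathsf B\bm z_{ij}|^2\le\lambda^{-2}$ by \eqref{zbd}. Apply the Cauchy--Schwarz inequality to $\langle\mathsf B,\E\mathsf A_{uk}\rangle$ and take the supremum over $\mathsf B$. This gives
\[
|\E\mathsf A_{uk}|\le\lambda^{-1}\|\tau_u(\Delta^*/\lambda)^{k-1}\|_{L^2}\le\lambda^{-1}(\gamma\sqrt k/\lambda)^{k-1}.
\]

\emph{Step 3: summation.} Put $y=\sqrt{e\ell}\,\gamma/\lambda=\sqrt e\lambda^2\le1/2$. Apply (I5) given the tensors, and use $k!\ge(k/e)^k$. We obtain
\[
\|\Psi_u\|_{L^\ell}\le2\sqrt\ell\sum_{k\ge1}y^k+\frac{\sqrt{e\ell}}{\lambda}\sum_{k\ge2}y^{k-1}\le C\lambda\sqrt\ell .
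\]
Since $\lambda\sqrt\ell=(\ell^2\gamma)^{1/3}$, the lemma follows.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
The vector $\rho\bm B(x,x')/v_n(x,x')$ has at most $p^2$ nonzero entries. They are bounded and lie in one of $(J+1)^2$ index sets. So the set of all $\bm w(x,x')$ contains a subset $\mathcal W$ of size at most $n^C$ that is $n^{-1}$-dense for $\|\cdot\|_1$. Put $\Phi(\bm y)=\max_{\bm w\in\mathcal W}|\bm w^\top\bm y|$. Then
\begin{equation}\label{net}
0\le\sup_{x,x'}|\bm w^\top(x,x')\bm y|-\Phi(\bm y)\le\|\bm y\|_\infty/n .
\end{equation}
Let $\bm Z$ be as in Lemma~\ref{lem:lin}. Call a sequence of random variables \emph{close} if its Kolmogorov distance from $\Phi(\bm Z)$ tends to zero. By the first part of (I3), adding a term $o_p(\ell^{-1/2})$ preserves closeness. By \eqref{net}, $\|\mathcal Z_n^*\|_\infty$ is close. By \eqref{net} and Lemma~\ref{lem:lin}, it remains to show that $\Phi(\bm S)$ is close.

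Let $\bm S'$ be the sum of the centered versions of $\bm s_i\mathbf 1(\|\bar{\bm s}_i\|_\infty\le\delta_n)$. By \eqref{env},
\begin{equation}\label{tail}
\sum_i\E\{\|\bar{\bm s}_i\|_\infty^t\mathbf 1(\|\bar{\bm s}_i\|_\infty>\delta_n)\}\le C\delta_n^t,\qquad t=1,2 .
\end{equation}
Hence $\E\|\bm S-\bm S'\|_\infty\le C\delta_n$ and $\max_u\Var(S_u-S_u')\le C\delta_n^2$. Let $(\bm Z,\bm Z')$ be centered and jointly Gaussian with the covariance of $(\bm S,\bm S')$. Then $\E\|\bm Z-\bm Z'\|_\infty\le C\delta_n\sqrt\ell=o(\ell^{-1/2})$, so $\Phi(\bm Z')$ is close.

The vector $(\bm w^\top\bm S')_{\bm w\in\mathcal W}$ has summands bounded by $C\delta_n$ and variances $1+O(\delta_n)$. By (I2), the Kolmogorov distance between $\Phi(\bm S')$ and $\Phi(\bm Z')$ is at most $C(\delta_n^2\ell^7)^{1/6}\to0$. Thus $\Phi(\bm S')$ is close, and so is $\Phi(\bm S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coup}]
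We show that
\begin{equation}\label{goal}
d_W(\bm S,\bm Z)=o(\ell^{-1/2}),\qquad \bm Z\sim \mathcal N\{\bm0,\Cov(\bm S)\}.
\end{equation}
Given \eqref{goal}, draw $\bm Z$ from its conditional law given $\bm S$ under an optimal coupling. Write $\rho\mathbf A^{-1}\bm Z=\mathbf\Sigma^{1/2}\bm G_n$, completing $\bm G_n$ with independent normal variables on the kernel of $\mathbf\Sigma$. Lemma~\ref{lem:lin} then gives \eqref{coup}.

\emph{Step 1: reduction to bounded variables.} Choose $\varpi_n\to\infty$ with $\varpi_n\le\ell$ and $\varpi_n^{12}\chi_n\ell^\kappa\to0$. Put $M=\varpi_n\ell^{2/(r-2)}$. Then
\begin{equation}\label{M}
M^{1-r/2}=o(\ell^{-1}),\qquad M^2(\ell^5\chi_n)^{1/6}=o(\ell^{-1/2}).
\end{equation}
Let $[y]_M=\max\{-M,\min(y,M)\}$. Divide $[0,1]$ into $K=\lceil n^{1/4}\rceil$ equal cells, and set $\xi_i^\flat(x)=[\xi_i(l/K)]_M$ on the $l$th cell. Define
\begin{align*}
U_{ij}^\flat&=\xi_i^\flat(X_{ij})+\sigma(X_{ij})([\epsilon_{ij}]_M-\E[\epsilon_{ij}]_M),\\
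G^\flat(x,x')&=\E\xi_1^\flat(x)\xi_1^\flat(x'),\qquad R_{ijk}^\flat=U_{ij}^\flat U_{ik}^\flat-G^\flat(X_{ij},X_{ik}).
\end{align*}
Then $\E_XR_{ijk}^\flat=0$ and $|R_{ijk}^\flat|\le CM^2$. By (A4) and Lemma~\ref{lem:spl},
\[
\{\E_X(U_{ij}-U_{ij}^\flat)^4\}^{1/4}\le C(K^{-c}+M^{1-r/2}).
\]
H\"older's inequality gives $\E_X(R_{ijk}-R_{ijk}^\flat)^2\le\vartheta^2$ with
\[
\vartheta=C(J^{-q}+K^{-c}+M^{1-r/2})=o(\ell^{-1}).
\]
Put $\bm S^\flat=\bm S(R^\flat)$, and let $(\bm Z,\bm Z^\flat)$ be centered and jointly Gaussian with the covariance of $(\bm S,\bm S^\flat)$. Lemma~\ref{lem:env} with $V_{ij}=1+|U_{ij}|+|U_{ij}^\flat|$ yields
\begin{equation}\label{step1}
\E\|\bm S-\bm S^\flat\|_\infty+\E\|\bm Z-\bm Z^\flat\|_\infty\le C(\vartheta\sqrt\ell+\delta_n\ell)=o(\ell^{-1/2}).
\end{equation}

Let $\bm H=\E(\bm S^\flat\mid\xi_1,\dots,\xi_n)$ and $\bm W=\bm S^\flat-\bm H$. These vectors are centered and uncorrelated. Let $\bm Z_H$ and $\bm Z_W$ be centered Gaussian vectors with their respective covariances, independent of each other and of all model variables. Then
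\begin{equation}\label{split}
d_W(\bm S^\flat,\bm Z^\flat)\le d_W(\bm H,\bm Z_H)+d_W(\bm H+\bm W,\bm H+\bm Z_W).
\end{equation}

\emph{Step 2: the trajectory part.} Define $\bm y_i\in\mathbb R^{K^2}$ by
\[
y_{i,ll'}=\frac{N_i(N_i-1)}{\sqrt nN^2}\big\{[\xi_i(l/K)]_M[\xi_i(l'/K)]_M-\E([\xi_i(l/K)]_M[\xi_i(l'/K)]_M)\big\}.
\]
Then $H_{ab}=\rho^{-1}\sum_{l,l'}\pi_{al}\pi_{bl'}\sum_iy_{i,ll'}$, where $\pi_{al}$ is the integral of $JB_af$ over the $l$th cell. Since $\sum_l\pi_{al}\le C$, the vector $\bm H$ is the image of $\sum_i\bm y_i$ under a linear map of bounded $\|\cdot\|_\infty$ norm.

The sum $\sum_i\bm y_i$ satisfies \eqref{stein} with first argument zero and $\bm T_{i1}=\bm\Delta_{i1}=-\bm y_i$. Also $\|\bm y_i\|_\infty\le CM^2/\sqrt n$. After division by $CM^2$, condition \eqref{abc} holds with $\gamma=K/\sqrt n$. Lemma~\ref{lem:stein} gives
\begin{equation}\label{step2}
d_W(\bm H,\bm Z_H)\le CM^2(\ell^2n^{-1/4})^{1/3}=o(\ell^{-1/2}).
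\end{equation}

\emph{Step 3: deleting one measurement.} Put $\omega_{ij}=(X_{ij},\epsilon_{ij})$, and write
\[
\tfrac12(\bm B_{ijk}+\bm B_{ikj})R_{ijk}^\flat=\bm h_i(\omega_{ij},\omega_{ik}).
\]
The symmetric kernel $\bm h_i$ is determined by $\xi_i$, and $\bm S^\flat=c_n\sum_i\sum_{j\ne k}\bm h_i(\omega_{ij},\omega_{ik})$. With $\xi_i$ fixed, let $\bm h_i^{(1)}(\omega)$ be the average of $\bm h_i$ over one argument and $\bm h_i^{(0)}$ its average over both. Define
\begin{align*}
\bm T_{ij}&=-c_n\sum_{k:k\ne j}\big\{\bm h_i(\omega_{ij},\omega_{ik})-\bm h_i^{(1)}(\omega_{ik})+\bm h_i^{(1)}(\omega_{ij})-\bm h_i^{(0)}\big\},\\
\bm\Delta_{ij}&=-2c_n\sum_{k:k\ne j}\bm h_i(\omega_{ij},\omega_{ik}).
\end{align*}
The two middle terms cancel on summing over $j$, so $\sum_{i,j}\bm T_{ij}=-\bm W$. The average of $\bm T_{ij}$ over $\omega_{ij}$ alone is zero. Neither $\bm H$ nor $\bm W+\bm\Delta_{ij}$ depends on $\omega_{ij}$. Hence $\E\{\bm T_{ij}F(\bm H,\bm W+\bm\Delta_{ij})\}=\bm0$, and \eqref{stein} holds.

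We bound the three quantities in \eqref{abc}. For $u=(a,b)$,
\[
|h_{iu}^{(1)}(\omega_{ij})|\le CM^2J^{-1}\mathbf 1(X_{ij}\in I_a\cup I_b),\qquad |h_{iu}^{(0)}|\le CM^2J^{-2}.
\]
Therefore
\[
\tau_{iu}\le CM^2c_n\{\nu_{iab}(\nu_{iab}-1)+\mu\nu_{iab}+\mu^2\}.
\]
By \eqref{binom}, $\sum_i\E\tau_{iu}^2\le CM^4$. By \eqref{numax},
\begin{equation}\label{taumax}
\Big\|\max_{i,u}\tau_{iu}\Big\|_{L^{2\ell}}\le CM^2c_n(\mu+\ell)^2\le CM^2\ell^2\rho/\sqrt n .
\end{equation}
Now (I4) and \eqref{small} give $\|\tau_u\|_{L^{2\ell}}^2\le CM^4(1+\ell^5\rho^2/n)\le CM^4$.

Next, $|\Delta_{ij,u}|\le CM^2c_n(\nu_{iab}-1)\mathbf 1(X_{ij}\in I_a\cup I_b)$. Given $X_{ij}\in I_a\cup I_b$, the count $\nu_{iab}-1$ is binomial with mean $O(\mu)$. Thus
\begin{equation}\label{es}
\sum_{i,j}\E\Delta_{ij,u}^2\le CM^4nc_n^2\mu^2(1+\mu)=\frac{CM^4}{1+\mu}.
\end{equation}

Finally, $\|\bm B(X_{ij})\|_2\le1$. The vector $\sum_k\bm B(X_{ik})$ has nonnegative entries that are at most $\nu^*$ and sum to $N_i$. Hence $\Delta^*\le CM^2c_n(N\nu^*)^{1/2}$. By \eqref{numax},
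\begin{equation}\label{eucl}
\|\Delta^*\|_{L^{2\ell k}}\le CM^2c_n\{N(1+\mu)\ell k\}^{1/2}\le CM^2\Big(\frac{\ell kJ^2}{nN}\Big)^{1/2}.
\end{equation}

\emph{Step 4: conclusion.} If $J\le n$, then $\chi_n=J^2/(nN)$. After division of all vectors by $CM^2$, Lemma~\ref{lem:stein} applies with $\gamma=(\ell\chi_n)^{1/2}$. It gives
\[
d_W(\bm H+\bm W,\bm H+\bm Z_W)\le CM^2(\ell^5\chi_n)^{1/6}.
\]
If $J>n$, then $\chi_n=1/\mu$. The Efron--Stein inequality given the trajectories, together with \eqref{es}, shows that $\Var(W_u)\le CM^4\chi_n$. The contribution of subject $i$ to $W_u$ is at most $\tau_{iu}$ in absolute value. So (I1) and \eqref{taumax} give
\[
d_W(\bm H+\bm W,\bm H+\bm Z_W)\le\E\|\bm W\|_\infty+\E\|\bm Z_W\|_\infty\le CM^2\{(\ell\chi_n)^{1/2}+\ell^3\rho/\sqrt n\}.
\]
By \eqref{M} and \eqref{small}, both bounds are $o(\ell^{-1/2})$. With \eqref{step1}--\eqref{step2}, this proves \eqref{goal}.
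\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low1}]
If $\beta_+>1/2$, the rank of $\widehat{\mathbf Q}$ is at most $nN^2\ll D^2$. This proves (1).

\emph{Step 1: the model for (2).} By hypothesis, there is $\lambda>0$ with
\[
\max(\beta_0/r,\ 1/2-\beta_+)<2\lambda<(1+\beta_0)/r .
\]
Let $f\equiv1$ and $\sigma\equiv1$, and let the errors be symmetric random signs. Let $\varphi$ be smooth with $\mathbf 1_{[-1,1]}\le\varphi\le\mathbf 1_{[-2,2]}$, and put
\[
\xi(x)=\zeta+\varsigma P^\lambda\varphi\{P^{\beta_0}(x-\upsilon)\}.
\]
Here $\zeta\sim \mathcal N(0,1)$, $\varsigma$ is a symmetric random sign, $\upsilon$ is uniform on $[0,1]$, and $\P(P>t)=1/t$ for $t\ge1$. These four variables are independent.

Conditioning on $(\varsigma,\upsilon,P)$ shows that $\Var\{\xi(x)\xi(x')\}\ge\Var(\zeta^2)=2$, which is (A2). Condition (A4) holds because $\E|\xi(x)-\zeta|^{2r}\le4\E P^{2r\lambda-\beta_0}<\infty$. For $0<w\le1$, the function
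\[
(x,x')\mapsto\int_0^1\varphi\{(x-y)/w\}\varphi\{(x'-y)/w\}\,dy
\]
has derivatives of order $k$ bounded by $C_kw^{1-k}$. Its $\mathcal H^q$ norm is therefore at most $Cw^{1-q}$. So the $\mathcal H^q$ norm of $G-1$ is at most $C\E P^{2\lambda+\beta_0(q-1)}$, which is finite by the second inequality in \eqref{qrange}. This gives (A1). The first inequality in \eqref{qrange} gives (A5).

\emph{Step 2: one large subject.} Let $\mathcal J_i=\{x\in[0,1]:|x-\upsilon_i|\le P_i^{-\beta_0}\}$. The event that $n\le P_i\le2n$ and $|\zeta_i|\le1$ has probability at least $c/n$. On it, the expected number of design points of subject $i$ in $\mathcal J_i$ is of order $n^{\beta_N-\beta_0}\asymp1+\mu$. With conditional probability at least $c$, therefore, $\mathcal J_i$ contains at least $\max\{2,c(1+\mu)\}$ of these points while $\max_a\nu_{ia}\le C(\mu+\ell)$.

In that case some $u=(a,b)$ satisfies
\[
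\sum_{j\ne k}B_a(X_{ij})B_b(X_{ik})\mathbf 1(X_{ij},X_{ik}\in\mathcal J_i)\ge c(1+\mu)^2 .
\]
Indeed, if $\beta_N\le\beta_J$, then $\mu$ is bounded and a single pair contributes at least $p^{-2}$ to some coordinate. If $\beta_N>\beta_J$, then $\mathcal J_i$ meets a bounded number of supports, and the pigeonhole principle applies.

Moreover, $R_{ijk}\ge cn^{2\lambda}$ when both points lie in $\mathcal J_i$, and $R_{ijk}\ge-Cn^\lambda$ for every pair. Thus, for large $n$,
\[
s_{iu}\ge c_n\{c(1+\mu)^2n^{2\lambda}-C(\mu+\ell)^2n^\lambda\}\ge4t_n,\qquad t_n=c\rho n^{2\lambda-1/2}.
\]
So $\P(\|\bm s_i\|_\infty\ge4t_n)\ge c/n$. Note that $t_n\asymp n^{3\eta}$, where $3\eta=\beta_++2\lambda-1/2>0$.

\emph{Step 3: the other subjects do not cancel it.} Let $\bm S'=\sum_i\bm s_i'$ be an independent copy of the sum. The summands are identically distributed, so \eqref{env} gives
\[
\E\|\bm s_i'\|_\infty\le C\delta_nn^{-1/r}\asymp\rho n^{\beta_0/r-1/2}\ll t_n .
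\]
Hence $\P(\|\bm s_i-\bm s_i'\|_\infty>2t_n)\ge c/n$. L\'evy's inequality for independent symmetric vectors yields
\[
c\le\P\Big(\max_i\|\bm s_i-\bm s_i'\|_\infty>2t_n\Big)\le2\P(\|\bm S-\bm S'\|_\infty>2t_n)\le4\P(\|\bm S\|_\infty>t_n).
\]
The bound \eqref{gram} can be derived with $V_{ij}=1$, so it holds with an arbitrarily large number in place of $r$ in $\delta_n$. Since $\rho\lesssim\sqrt n$, this gives $\|\widehat{\mathbf A}\|_\infty=O_p(n^\eta)$. By \eqref{normal}, $\sqrt n\|\widetilde{\bm\theta}-\bm\theta\|_\infty/\rho\ge n^{3\eta/2}$ with probability bounded away from zero. Stability of the basis, Lemma~\ref{lem:var} and (A5) now give the claim on $\mathcal T_n$. In contrast, $\E\|\mathcal Z_n^*\|_\infty\le C\sqrt\ell$ by Lemmas~\ref{lem:spl}--\ref{lem:var}. So \eqref{kolm} fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low2}]
Let $\bm Z$ be as in Lemma~\ref{lem:lin}. Stability of the basis and Lemmas~\ref{lem:spl} and~\ref{lem:var} give $\sup_{x,x'}|\bm w^\top(x,x')\bm y|\ge c\|\bm y\|_\infty$ for all $\bm y$. It therefore suffices to find $\eta>0$ such that $\P(\|\bm S-\bm Z\|_\infty\le\eta/2)\to0$ under every coupling.

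For $\bm t=(t_{ab})_{a<b}$, apply \eqref{varlow} to
\[
g(x,x')=\tfrac12\sum_{a<b}t_{ab}\{B_a(x)B_b(x')+B_b(x)B_a(x')\}.
\]
Since $\mu$ is bounded,
\[
\Var\Big(\sum_{a<b}t_{ab}S_{ab}\Big)\ge c\,c_n^2nN^2J^{-2}\|\bm t\|_2^2=\frac{c\|\bm t\|_2^2}{(1+\mu)^2}\ge c\|\bm t\|_2^2 .
\]
So the Gaussian vector $(Z_{ab})_{a<b}$ has a density bounded by $C^{D(D-1)/2}$. For a small constant $\eta$, it follows that
\begin{equation}\label{ball}
\sup_{\bm y}\P(\|\bm Z-\bm y\|_\infty\le\eta)\le e^{-D(D-1)/2}.
\end{equation}

By Chebyshev's inequality, $\max_{i,j}|U_{ij}|\le nN$ with probability tending to one. We work on this event. Recall that $N\lesssim J\le n^C$. Each coordinate of $\bm S$ is a polynomial of bounded degree in the numbers $U_{ij}$ and $B_a(X_{ij})$. It has at most $n^C$ terms, with deterministic coefficients bounded by $n^C$. Round all these numbers to multiples of $n^{-C_1}$. If $C_1$ is large, this changes each coordinate of $\bm S$ by at most $1/n$.

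The nonzero entries of $\bm B(X_{ij})$ lie among $p$ consecutive positions. Each of the at most $CnN$ measurements therefore has at most $n^C$ rounded values. Hence there is a deterministic set of at most $\exp(CnN\log n)$ points, one of which lies within $1/n$ of $\bm S$. If $\|\bm S-\bm Z\|_\infty\le\eta/2$ and $n$ is large, then $\bm Z$ lies within $\eta$ of this set. By \eqref{ball},
\[
\P(\|\bm S-\bm Z\|_\infty\le\eta/2)\le o(1)+\exp\{CnN\log n-D(D-1)/2\}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $\rho J^q=J^q+J^{q+1}/N$, the choice of $J$ gives
\[
\sqrt n\log^{bq}n\lesssim\rho J^q\lesssim\sqrt n\log^{b(q+1)}n,\qquad J\gtrsim n^{1/(2q+2)}.
\]
The first inequality implies (A5). By \eqref{compare}, $\delta_n^{r/(r-2)}\lesssim J^{2/(r-2)-q}\log^Cn$, which implies (A6). This proves (1). For (2), note that $\chi_n\le\rho^2J/n\lesssim J^{1-2q}\log^Cn$, and apply Theorem~\ref{thm:coup}. In case (3), $J\asymp N\log^bn$ and $J^2/(nN)\gtrsim n^{1/(2q)-1}$, so Theorem~\ref{thm:low2} applies.
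\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feas}]
\emph{Step 1: the mean.} Let $\bm B^\m$ be the basis used for the mean. Choose a spline $m_0$ with $\|m_0-m\|_\infty\le CJ_\m^{-q_\m}$, and write $\widehat m-m_0=\sum_l\widehat d_lB_l^\m$. Note that $\sum_iN_i\asymp nN$. Put
\[
y_{il}=\frac{J_\m}{nN}\sum_jB_l^\m(X_{ij})V_{ij}.
\]
Apply \eqref{binom} with $N/J_\m\gtrsim\mu$ in place of $\mu$. This gives $\E y_{il}^t\le Cn^{-t}\rho^{t-1}$ for $2\le t\le2r$. Hence
\[
\sum_i\E y_{il}^2\le C\rho/n,\qquad \Big\|\max_{i,l}y_{il}\Big\|_{L^{2r}}\le C(\rho/n)^{1/2}\delta_n^{1/2}n^{-1/4}.
\]
By (I1), the entries of
\[
\frac{J_\m}{nN}\sum_{i,j}\bm B^\m(X_{ij})U_{ij}\qquad\text{and}\qquad\widehat{\mathbf V}_\m=\frac{J_\m}{nN}\sum_{i,j}\bm B^\m(X_{ij})\bm B^\m(X_{ij})^\top
\]
are uniformly within $O_p\{(\rho\ell/n)^{1/2}\}$ of their means. The first vector has mean zero. As in Lemmas~\ref{lem:spl} and~\ref{lem:lin}, the banded matrix $\widehat{\mathbf V}_\m$ and its inverse have $\|\cdot\|_\infty$ norms $O_p(1)$. The normal equations now give
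\[
\max_l|\widehat d_l|+\|\widehat m-m\|_\infty=O_p(a_n),\qquad a_n=J_\m^{-q_\m}+(\rho\ell/n)^{1/2}.
\]
By (F), $\sqrt na_n^2/\rho=o(\ell^{-1/2})$. By \eqref{small}, it follows that $a_n=o(n^{-1/(2r)})$.

\emph{Step 2: the products.} Put $e_{ij}=(\widehat m-m)(X_{ij})$. Then $\widehat{\mathbf A}\sqrt n(\widehat{\bm\theta}-\widetilde{\bm\theta})/\rho=\bm S(h)$, where
\[
h_{ijk}=e_{ij}e_{ik}-e_{ij}U_{ik}-U_{ij}e_{ik}.
\]
The basis sums to one, so $\|\bm S(1)\|_\infty=\sqrt n\|\widehat{\mathbf A}\|_\infty/\rho$. The first term of $h$ therefore contributes $O_p(\sqrt na_n^2/\rho)=o_p(\ell^{-1/2})$.

For the second term, expand $e_{ij}=(m_0-m)(X_{ij})+\sum_l\widehat d_lB_l^\m(X_{ij})$. The arrays
\[
B_l^\m(X_{ij})U_{ik}\qquad\text{and}\qquad J_\m^{q_\m}(m_0-m)(X_{ij})U_{ik}
\]
have mean zero given the design. By \eqref{maxi}, their images under $\bm S(\cdot)$ are uniformly $O_p(\sqrt\ell)$. Since $J_\m\lesssim J$, only a bounded number of indices $l$ affect any one coordinate. So the second term contributes $O_p(a_n\sqrt\ell)=o_p(\ell^{-1/2})$, and by symmetry so does the third. Lemmas~\ref{lem:var} and~\ref{lem:lin} give the stated bound. Theorems~\ref{thm:coup} and~\ref{thm:low2} transfer by the triangle inequality. Theorem~\ref{thm:sup} transfers because a term $o_p(\ell^{-1/2})$ preserves closeness.
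\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scr}]
Split each product $s_{iu}s_{iu'}$ according to whether $\|\bar{\bm s}_i\|_\infty\le\delta_n$. The truncated products are bounded by $C\delta_n^2$. By \eqref{env} with $t=\min(r,4)$ and \eqref{small}, their second moments sum to at most $Cn^{-c}$. Apply (I1) to them, and \eqref{tail} to the remainder. This gives
\[
\E\max_{u,u'}\Big|\sum_i(s_{iu}s_{iu'}-\E s_{iu}s_{iu'})\Big|\le C(n^{-c}\sqrt\ell+\delta_n^2\ell)=o(\ell^{-2}).
\]
The same argument gives $\max_u\sum_i\bar s_{iu}^2=O_p(1)$.

Put $\widehat{\bm s}_i=c_n\widehat{\bm S}_i$. Then
\[
|\widehat s_{iu}-s_{iu}|\le\big(2\|\widehat m-m\|_\infty+\|\widehat m-m\|_\infty^2+\|\widehat G-G_J\|_\infty\big)\bar s_{iu}.
\]
The factor in parentheses is $O_p(n^{-c})$, by the preceding proof, Lemma~\ref{lem:lin} and \eqref{small}. By the Cauchy--Schwarz inequality, the entries of $\sum_i\widehat{\bm s}_i\widehat{\bm s}_i^\top-\Cov(\bm S)$ are uniformly $o_p(\ell^{-2})$.

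Given the data, $\widehat{\bm Z}=\rho^{-1}\mathbf A\widehat{\mathbf\Sigma}^{1/2}\bm G^*$ is centered Gaussian with covariance
\[
\mathbf A\widehat{\mathbf A}^{-1}\Big(\sum_i\widehat{\bm s}_i\widehat{\bm s}_i^\top\Big)\widehat{\mathbf A}^{-1}\mathbf A .
\]
By Lemma~\ref{lem:lin}, this matrix is also entrywise within $o_p(\ell^{-2})$ of $\Cov(\bm S)$. Since $\|\bm w\|_1\le C$, it follows that $\|\widehat v_n/v_n-1\|_\infty=o_p(\ell^{-2})$. By the second part of (I3), the conditional law of $\Phi(\widehat{\bm Z})$ is within Kolmogorov distance $o_p(1)$ of the law of $\Phi(\bm Z)$.

The simulated supremum equals $\sup_{x,x'}(v_n/\widehat v_n)|\bm w^\top\widehat{\bm Z}|$. By \eqref{net}, it is $\Phi(\widehat{\bm Z})+o_p(\ell^{-1/2})$. By (I3), its conditional distribution function is therefore uniformly within $o_p(1)$ of the distribution function $F_n$ of $\Phi(\bm Z)$, which is continuous. So, for each small $\eta>0$, the value $\widehat z_{1-\alpha}$ lies between the $(1-\alpha-\eta)$- and $(1-\alpha+\eta)$-quantiles of $F_n$ with probability tending to one.

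By Theorem~\ref{thm:feas} and the bound on $\widehat v_n/v_n$, the statistic $\|\sqrt n(\widehat G-G)/\widehat v_n\|_\infty$ equals $\|\mathcal T_n\|_\infty+o_p(\ell^{-1/2})$. Its distribution function is thus uniformly within $o(1)$ of $F_n$. Letting $\eta\to0$ proves the coverage statement. The width bound follows from $\widehat z_{1-\alpha}=O_p(\sqrt\ell)$ and $v_n\le C\rho$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. \emph{J. Econometrics} 186.

Berger, M. and Holzmann, H. (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178.

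Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Cai, L. and Hu, Q. (2024). From sparse to dense functional data: phase transitions from a simultaneous inference perspective. arXiv:2401.17646.

Cai, L., Li, W. and Hu, Q. (2026). Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.

Cao, G., Wang, L., Li, Y. and Yang, L. (2016). Oracle-efficient confidence envelopes for covariance functions in dense functional data. \emph{Statist. Sinica} 26.

Cattaneo, M. D., Farrell, M. H. and Feng, Y. (2020). Large sample properties of partitioning-based series estimators. \emph{Ann. Statist.} 48.

Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

Chen, L. H. Y. and R\"ollin, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.

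Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.

Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. \emph{SIAM J. Numer. Anal.} 14.

Fang, X. and Koike, Y. (2023). From $p$-Wasserstein bounds to moderate deviations. \emph{Electron. J. Probab.} 28.

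Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. \emph{Ann. Statist.} 38.

Lou, Z. and Wu, W. B. (n.d.). Simultaneous inference for mean curves of functional and longitudinal data: a unified theory. \emph{Statist. Sinica}, doi:10.5705/ss.202022.0358.

Ruan, Y. (2026). Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. \emph{Ann. Statist.} 44.

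\endgroup
\end{document}
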